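# A SHORT CONVERGENCE PROOF FOR THE SECOND ORDER STEEPEST DESCENT METHOD WITH EXACT LINESEARCH, AND A CORRECTED RATE CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper gives a short proof of the two main convergence properties of the Second Order Steepest Descent method of Ben-Tal and De Hulsters, with exact linesearch. For a $C^2$-function with a compact level set and under their nonsingularity condition, all limit points are stationary. If the iterates converge to a minimizer near which the Hessian is positive definite and Lipschitz, and the parameter ratios $\alpha_k/\beta_k^2$ are bounded, the rate is quadratic. The rate follows from one identity for the error, with no equation for the stepsize.

The original rate constants are recovered for quadratic functions, and for $C^3$-functions whose third derivative vanishes at the minimizer. For general functions these constants are false, and the error constant of Newton's method has to be added. An example in two variables shows this, and shows that the corrected general bound is best possible.

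## Introduction

We consider the problem

$$\text{(A)}\qquad \min\{f(x): x\in\mathbb R^n\},\qquad f\in C^2,$$

and write $g=\nabla f$, $H=\nabla^2f$. Norms are Euclidean for vectors and spectral for matrices.

Steepest descent and Newton's method search along the lines spanned by $g$ and $H^{-1}g$. Ben-Tal and De Hulsters [1] combined the two directions in one parabola. With exact linesearch their method is

$$\text{(SOSD-E)}\quad\begin{cases}
d_k=-\beta_k\dfrac{\|g_k\|}{g_k^TH_k^{-1}g_k}H_k^{-1}g_k,\qquad z_k=-\alpha_k\dfrac{g_k}{\|g_k\|},\\[2mm]
t_k\in\arg\min_{t>0}f(x_k+td_k+\tfrac12t^2z_k),\\[1mm]
x_{k+1}=x_k+t_kd_k+\tfrac12t_k^2z_k,
\end{cases}$$

where $\alpha_k,\beta_k>0$. The method stops if $g_k=0$.

Theorem 1 of [1] establishes global convergence. The main rate result, Theorem 4 of [1], concerns a sequence converging to a minimizer $x^*$ near which $H$ is positive definite and has Lipschitz constant $R$. Let $\lambda_1^*$ and $\lambda_n^*$ be the smallest and largest eigenvalues of $H(x^*)$, and put

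$$r^*=\frac{\lambda_1^*}{\lambda_n^*},\qquad \bar\alpha=\limsup\alpha_k,\qquad \underline\beta=\liminf\beta_k,\qquad E=\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^2}.$$

That theorem asserts quadratic convergence, with

$$E\le\frac{\bar\alpha}{4\underline\beta^2},\tag{1}$$

$$E\le\frac{\bar\alpha}{2\underline\beta^2}\cdot\frac{2\sqrt{r^*}}{1+r^*}\cdot\frac{1-r^*}{1+r^*}\qquad\text{if}\quad\frac{2\sqrt{r^*}}{1+r^*}\ge\frac{\sqrt2}2.\tag{2}$$

(We read the threshold in (2) as in Theorem 2 of [1], which is the case of a quadratic $f$.)

**The bounds (1) and (2) cannot be proved as stated, because they are false for general $f$.** Under the same hypotheses we prove quadratic convergence, and both bounds with $R/(2\lambda_1^*)$ added on the right. Taking $R=0$ gives Theorem 2 of [1] in full. For every $R>0$ there is a counterexample to (1) and (2), and the corrected form of (1) cannot be improved as a function of $R,\lambda_1^*,\bar\alpha,\underline\beta$.

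The idea of the proof is to split the new error into three vectors. The first lies along the Newton direction, and the linesearch makes it negligible. The second is what remains of the error of a Newton step. The third is the sideways deviation of the parabola from the Newton line, and it gives the constants in (1) and (2). Table 1 compares this argument with the original one.

*Table 1: Comparison of the two proofs*

| | In [1] | Here |
|---|---|---|
| global convergence | closed maps and Zangwill's theorem | one trial point on the curve |
| stepsize | asymptotics of the root of a cubic | not computed |
| error | expansion of its squared norm | triangle inequality |
| general $f$ | perturbation of the quadratic case | same proof as the quadratic case |

A remark in [1] suggests another route, through the work of Dennis and Moré [4], but notes that it gives no explicit constant. The closest recent result we know is that of Shea and Schmidt [7], who obtain a quadratic rate for Newton's method with exact linesearch by comparing function values (see Remark 2). Global convergence for general curve searches with an Armijo rule is proved by Donnini, Lapucci and Mansueto [5]. Curved searches are also the subject of a later paper by Ben-Tal, Melman and Zowe [2]. We have not seen its text, so our comparison and our correction refer to [1] only. Inexact linesearches are not treated here.

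Section 1 rewrites the search curve. Global convergence is proved in Section 2 and the rate in Section 3. Section 4 contains the example, which the convergence proofs do not use.

## §1. THE DIRECTION VECTORS AND THE SEARCH CURVE

We omit the index $k$. Suppose that $g\ne0$, $H$ is nonsingular and $g^TH^{-1}g\ne0$. Define

$$u=\frac g{\|g\|},\qquad v=\frac{H^{-1}u}{u^TH^{-1}u},\qquad w=v-u.$$

Then $z=-\alpha u$, $d=-\beta v$, and

$$u^Tv=1,\qquad u^Tw=0,\qquad \|v\|^2=1+\|w\|^2,\qquad Hv=\gamma u\ \text{ with }\ \gamma=v^THv.\tag{1.1}$$

In terms of $s=\beta t$ and $\kappa=\alpha/\beta^2$, the search curve is

$$x(s)=x-sv-\tfrac12\kappa s^2u=x-\big(s+\tfrac12\kappa s^2\big)v+\tfrac12\kappa s^2w.\tag{1.2}$$

Suppose now that $H$ is positive definite, with extreme eigenvalues $\lambda_1\le\lambda_n$ and $r=\lambda_1/\lambda_n$. By (1.1), $\gamma\ge\lambda_1$ and

$$0\le v^T(H-\lambda_1I)(\lambda_nI-H)v=\gamma(\lambda_1+\lambda_n-\gamma)-\lambda_1\lambda_n\|v\|^2\le\tfrac14(\lambda_1+\lambda_n)^2-\lambda_1\lambda_n\|v\|^2.$$

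Hence

$$\|v\|\le\frac{1+r}{2\sqrt r},\qquad \|w\|\le\frac{1-r}{2\sqrt r}.\tag{1.3}$$

This is the Kantorovich inequality with one of its classical proofs. The inequality plays the same role in [1].

## §2. GLOBAL CONVERGENCE OF THE SOSD-E METHOD

We use the standard device of comparing an exact step with a trial step (see e.g. [3, Section 1.2]). No restriction on the positive parameters is needed.

**Theorem 1** [Global Convergence]

*Let $f:\mathbb R^n\to\mathbb R$ be $C^2$ and let $L_0=\{x:f(x)\le f(x_0)\}$ be compact. Assume that $H$ is nonsingular and $g^TH^{-1}g\neq0$ at every point of $L_0$ where $g\ne0$. Then, for any $\alpha_k,\beta_k>0$, SOSD-E is well defined. Either it stops at a stationary point, or every limit point of $\{x_k\}$ is stationary.*

**Proof.** The function $f(x(s))$ has derivative $-\|g\|<0$ at $s=0$. Since $\|x-x(s)\|\ge u^T(x-x(s))\ge s$, the curve lies outside $L_0$ for large $s$. So a minimizing $s>0$ exists, and $f(x_k)$ decreases.

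Let $x_k\to\bar x$ along a subsequence, and suppose $g(\bar x)\ne0$. By continuity, $u_k$ and $v_k$ are bounded along this subsequence. Given $\delta\in(0,1]$, take $s>0$ with $s+\frac12\kappa_ks^2=\delta$. By (1.2) the corresponding point of the curve is $x_k-\delta p_k$, where $p_k$ is a convex combination of $u_k$ and $v_k$. Thus $p_k$ is bounded and $g_k^Tp_k=\|g_k\|$. Along the subsequence, Taylor's theorem gives

$$f(\bar x)\le f(x_{k+1})\le f(x_k-\delta p_k)\le f(x_k)-\delta\|g_k\|+C\delta^2,$$

with $C$ independent of $k$ and $\delta$. In the limit, $\|g(\bar x)\|\le C\delta$ for every $\delta\in(0,1]$, a contradiction. ∎

## §3. THE RATE OF CONVERGENCE FOR QUADRATIC AND GENERAL FUNCTIONS

The assumption on $f$ in this section is the one made in [1, Section 4]:

**(L)** $f$ is $C^2$, $g(x^*)=0$, $H(x^*)$ is positive definite, and $\|H(x)-H(x')\|\le R\|x-x'\|$ in a neighborhood of $x^*$.

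We allow $R=0$. Inside this neighborhood, fix a ball $B$ centered at $x^*$ on which the eigenvalues of $H$ lie in an interval $[m,M]$ with $m>0$.

**Lemma 1.** *Assume* (L). *Let $x_+=x(s)$ be an SOSD-E step from $x\ne x^*$, with $x,x_+\in B$ and $\kappa\le K$. Put*

$$y=x-x^*,\qquad y_+=x_+-x^*,\qquad \sigma=u^Ty_+,\qquad q=y-(u^Ty)v.$$

*Then*

$$y_+=\sigma v+q+\tfrac12\kappa s^2w,\tag{3.1}$$

*and*

$$\sigma=O(\|y\|\,\|y_+\|),\tag{3.2}$$

$$\|q\|\le\frac R{2\lambda_1}\|y\|^2,\tag{3.3}$$

$$sv=y+O(\|y\|^2).\tag{3.4}$$

*Here $u,v,w,\lambda_1$ are evaluated at $x$, and the implied constants depend only on $m,M,R,K$.*

**Proof.** Subtract $x^*$ from (1.2) and multiply by $u^T$ to get

$$\sigma=u^Ty-s-\tfrac12\kappa s^2.\tag{3.5}$$

Substituting this in (1.2) gives (3.1).

Since $f(x_+)\le f(x)$, Taylor's theorem at $x^*$ gives $m\|y_+\|^2\le M\|y\|^2$. So by (3.5),

$$0<s\le\|y\|+\|y_+\|=O(\|y\|).$$

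Also $v=O(1)$ by (1.3). For $x^*+e\in B$ we have $g(x^*+e)=\int_0^1H(x^*+\tau e)e\,d\tau$. As in the usual analysis of Newton's method [6], it follows that

$$\|He-g(x^*+e)\|\le R\|e\|\int_0^1\|y-\tau e\|\,d\tau,\qquad\text{where } H=H(x).\tag{3.6}$$

Let $g_+=g(x_+)$, so that $\|g_+\|\le M\|y_+\|$. The stepsize is exact, so $(v+\kappa su)^Tg_+=0$. Using $Hv=\gamma u$ and (3.6) with $e=y_+$, we obtain

$$\gamma\sigma=v^THy_+=v^T(Hy_+-g_+)-\kappa s\,u^Tg_+=O(\|y\|\,\|y_+\|).$$

Since $\gamma\ge m$, this proves (3.2).

The vector $q$ is orthogonal to $u$, and therefore to both $Hv$ and $g$. By (3.6) with $e=y$,

$$\lambda_1\|q\|^2\le q^THq=q^T(Hy-g)\le\tfrac12R\|q\|\,\|y\|^2,$$

which proves (3.3).

Finally, (3.5) gives $sv=y-q-(\sigma+\frac12\kappa s^2)v$. Each of $q$, $\sigma$ and $s^2$ is $O(\|y\|^2)$, so (3.4) holds. ∎

The main theorem now follows from the triangle inequality.

**Theorem 2** [Quadratic Rate of Convergence]

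*Assume* (L). *Let $\{x_k\}$ be an infinite SOSD-E sequence converging to $x^*$, and suppose $\bar\kappa=\limsup\alpha_k/\beta_k^2<\infty$. Then*

$$E\le\frac R{2\lambda_1^*}+\frac{\bar\kappa}4.\tag{3.7}$$

*If in addition $2\sqrt{r^*}/(1+r^*)\ge\sqrt2/2$, then*

$$E\le\frac R{2\lambda_1^*}+\frac{\bar\kappa}2\cdot\frac{2\sqrt{r^*}}{1+r^*}\cdot\frac{1-r^*}{1+r^*}.\tag{3.8}$$

**Proof.** Lemma 1 applies for all large $k$. Put $\phi(\tau)=\tau/(1+\tau^2)$. By (1.1) and (3.4),

$$s^2\|w\|=\phi(\|w\|)\,\|sv\|^2=\phi(\|w\|)\,\|y\|^2+O(\|y\|^3).$$

Take norms in (3.1), and use (3.2) and (3.3):

$$\big(1-O(\|y\|)\big)\frac{\|y_+\|}{\|y\|^2}\le\frac R{2\lambda_1}+\frac\kappa2\,\phi(\|w\|)+O(\|y\|).\tag{3.9}$$

As $k\to\infty$ we have $y\to0$ and $\lambda_1\to\lambda_1^*$. Since $\phi\le\frac12$, (3.7) follows.

By (1.3), $\limsup\|w_k\|\le\omega$, where $\omega=(1-r^*)/(2\sqrt{r^*})$. The additional hypothesis says exactly that $\omega\le1$, and $\phi$ is continuous and increasing on $[0,1]$. Hence

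$$\limsup\phi(\|w_k\|)\le\phi(\omega)=\frac{2\sqrt{r^*}}{1+r^*}\cdot\frac{1-r^*}{1+r^*},$$

and (3.9) gives (3.8). ∎

**Remark 1.** We have $\bar\kappa\le\bar\alpha/\underline\beta^2$, so $\bar\kappa$ is finite whenever the right side of (1) is. For a positive definite quadratic we take $R=0$ and obtain (1) and (2). In general we may let the neighborhood in (L) shrink to $x^*$. Thus (1) and (2) also hold when $f\in C^3$ and its third derivative vanishes at $x^*$.

**Remark 2.** The proof remains valid for $\kappa=0$, which is Newton's method with exact linesearch, and gives $E\le R/(2\lambda_1^*)$. For that method, with $m,M,R$ valid on all of $\mathbb R^n$, Shea and Schmidt [7, Proposition 2] prove that

$$\|y_+\|\le\sqrt{M/m}\;\frac R{2m}\|y\|^2$$

at every step. They ask whether the factor $\sqrt{M/m}$ is necessary. Our bound removes it in the limit $k\to\infty$.

## §4. AN EXAMPLE: THE ADDITIONAL TERM IS NECESSARY

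In this section $\alpha_k=\alpha$ and $\beta_k=\beta$ are arbitrary positive constants, and $\kappa=\alpha/\beta^2$. For $N>0$, $c\ge0$ and $x=(\xi,\eta)\in\mathbb R^2$, let

$$Q=\begin{pmatrix}1&-1\\-1&1+N\end{pmatrix},\qquad p(x)=\frac c6(3\xi^2\eta-\eta^3),$$

$$f(x)=\tfrac12x^TQx+\chi(x/\delta)\,p(x).\tag{4.1}$$

Here $\chi$ is a $C^\infty$-function with compact support, equal to $1$ near $0$. The last term equals $\delta^3(\chi p)(x/\delta)$, so its Hessian is uniformly $O(\delta)$. Fix $\delta>0$ so small that $f$ is strongly convex. Its minimizer is $x^*=0$, and the hypotheses of Theorem 1 hold. Near $0$,

$$\nabla p(x)=c\Big(\xi\eta,\ \frac{\xi^2-\eta^2}2\Big),\qquad H(x)=Q+c\begin{pmatrix}\eta&\xi\\ \xi&-\eta\end{pmatrix},\qquad H(x)x-g(x)=\nabla p(x).$$

In particular, (L) holds with $R=c$.

**Lemma 2.** *For the function* (4.1) *and every $\varepsilon>0$, there is an infinite SOSD-E sequence converging to $0$ with $E\ge c/2+\kappa/4-\varepsilon$.*

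**Proof.** We construct a sequence whose directions alternate between small neighborhoods of the unit vectors

$$a=(1,1)/\sqrt2,\qquad b=(1,0).$$

These satisfy $a^TQb=0$, $a^TQa=N/2$ and $b^TQb=1$.

By descent and strong convexity, $x_+\to0$ as $x\to0$. So Lemma 1 applies to all small $x\neq0$, with $y=x$. By (3.9) and (3.2), $\sigma=O(\|x\|^3)$. The vectors $q$ and $w$ are both orthogonal to $u$, so in the plane $q$ is a multiple of $w$ whenever $w\ne0$. The multiple is determined by $w^THq=w^T(Hx-g)=w^T\nabla p(x)$. For $w\neq 0$, (3.1) and (3.4) therefore give

$$x_+=\left(\frac{w^T\nabla p(x)}{w^THw}+\frac{\kappa\|x\|^2}{2\|v\|^2}\right)w+O(\|x\|^3).$$

Let $x\to0$. If $x/\|x\|\to a$, then $u\to(0,1)$, $v\to(1,1)$ and $w\to b$. If $x/\|x\|\to b$, then $u\to(1,-1)/\sqrt2$, $v\to(\sqrt2,0)$ and $w\to a$. Since $\nabla p(a)=(c/2,0)$ and $\nabla p(b)=(0,c/2)$, we obtain

$$\frac{x_+}{\|x\|^2}\to\begin{cases}\Big(\dfrac c2+\dfrac\kappa4\Big)\,b&\text{if } x/\|x\|\to a,\\[3mm] \Big(\dfrac c{\sqrt2N}+\dfrac\kappa4\Big)\,a&\text{if } x/\|x\|\to b.\end{cases}\tag{4.2}$$

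Both coefficients are positive.

It remains to control the drift of the directions. We measure angles in the inner product defined by $Q$, for which $a$ and $b$ are perpendicular. By (3.2),

$$x^TQx_+=\|g\|\sigma-\nabla p(x)^Tx_+=O(\|x\|^2\|x_+\|).$$

So there is a constant $C$ such that, for small $x$ with $x_+\ne0$, the angle between $x$ and $x_+$ differs from $\pi/2$ by at most $C\|x\|$.

By (4.2) we can choose $\theta\in(0,\pi/4)$, and then a small $\rho>0$ with $2C\rho\le\theta$, as follows. Whenever $0<\|x\|\le\rho$ and $x$ makes an angle $\psi\le\theta$ with one of $a,b$:

(i) $0<\|x_+\|\le\|x\|/2$, and $x_+$ makes an acute angle with the other vector;

(ii) if the first vector is $a$, then $\|x_+\|/\|x\|^2\ge c/2+\kappa/4-\varepsilon$.

For such an $x$, the angle estimate places $x_+$ within an angle $\psi+C\|x\|<\pi/2$ of the other vector or of its negative. The negative is excluded by (i).

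Start at $x_0=\rho a$. By induction, $0<\|x_k\|\le2^{-k}\rho$, and $x_k$ makes an angle of at most $C\rho\sum_{j<k}2^{-j}\le\theta$ with $a$ for even $k$, and with $b$ for odd $k$. Hence (ii) applies at every even $k$. ∎

**Theorem 3** [Necessity and Sharpness of the Correction]

*Fix constant parameters $\alpha,\beta>0$. In each of the following cases there are a strongly convex $C^\infty$-function on $\mathbb R^2$ satisfying* (L) *with constant $R$, and an infinite SOSD-E sequence converging to its minimizer, with the stated properties.*

*(a) Given $R>0$: $\ 2\sqrt{r^*}/(1+r^*)=\sqrt2/2$ and $E>\alpha/(4\beta^2)$. Thus* (1) *and* (2) *both fail.*

*(b) Given $R\ge0$, $\lambda>0$ and $\varepsilon>0$: $\ \lambda_1^*=\lambda$ and*

$$E\ge\frac R{2\lambda}+\frac\alpha{4\beta^2}-\varepsilon.$$

**Proof.** The matrix $Q$ has determinant $N$ and trace $N+2$, so $2\sqrt{r^*}/(1+r^*)=2\sqrt N/(N+2)$. For (a), apply Lemma 2 with $N=2$, $c=R$ and $\varepsilon=R/4$. The right sides of (1) and (2) then both equal $\kappa/4$.

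For (b), let $\mu$ be the smallest eigenvalue of $Q$, so that $\mu\ge N/(N+2)$. Take $c=R\mu/\lambda$ and multiply $f$ by $\lambda/\mu$. This does not change the iterates, and the new function satisfies (L) with constant $R$ and $\lambda_1^*=\lambda$. Lemma 2 gives a sequence with

$$E\ge\frac{R\mu}{2\lambda}+\frac\kappa4-\frac\varepsilon2.$$

For large $N$ this implies the claim. ∎

**Remark 3.** The argument in [1] breaks down at its equation (4.15). There several different factors $1+O(\|y\|)$ are taken out of a sum as one common factor. The largest terms of that sum have order $\|y\|^{-2}$ and cancel one another, so the differences between the factors cannot be neglected. For quadratic $f$ these factors do not occur.
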